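# Minimax Efficiency of Local Polynomial Fits of Every Degree at a Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression function and its derivatives are commonly estimated at an endpoint by a local polynomial fit with the triangular kernel. This fit is known to be optimal in a weak sense, but its minimax efficiency over Hölder classes has been available only for degrees zero and one. We show that, for every degree, derivative and design, the fit with inverse variance weights is exactly minimax among linear estimators over a design-dependent class between the Hölder and Taylor classes. For the regression function over the Hölder class itself, its asymptotic efficiency among linear estimators exceeds $8/(\pi e)=0.9367\ldots$ for every degree. No larger constant has this property. Sharp bounds valid for all degrees are also given for the first two derivatives.

## 1 Introduction

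Estimation at an endpoint of the design is the basic step in boundary correction and in regression discontinuity analysis. Fan & Gijbels (1992) show that local linear fitting keeps its rate of convergence there. Cheng, Fan & Marron (1993) study the fit of degree $p$ with the triangular kernel. Their main theorem gives an explicit risk constant $\theta_{\nu,p}$ for the $\nu$th derivative, and states that the fit is asymptotically linear minimax over a Taylor class. For $p\ge1$ the upper bound in that statement fails, as we explain in section 2. The published version, Cheng, Fan & Marron (1997), asserts optimality in a weak minimax sense. Sidorenko & Riedel (2018) give related results on linear weightings.

The best linear estimators over the Taylor class are those of Sacks & Ylvisaker (1978). Less is known for the Hölder class, in which the $(p+1)$th derivative is bounded. Gao (2018), building on Zhao (1997), solves the boundary problem for $p=1$, and Armstrong & Kolesár (2020) find that the triangular kernel is then nearly efficient. For $p=2$ they use the triangular fit itself as the benchmark, in place of a minimax estimator.

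This article settles two questions for all degrees. First, we find a class between the Hölder and Taylor classes over which the triangular fit is linear minimax in the usual sense. With inverse variance weights this holds exactly, for every finite design and every $\nu\le p$, and the limiting constant is $\theta_{\nu,p}$.

Second, we bound the loss over the Hölder class. For the regression function, the asymptotic efficiency of the fit among linear estimators is greater than $8/(\pi e)$ for every $p$. For $\nu\le2$ and every $p\ge\nu$, the limiting ratio of the linear minimax risk to the risk of the fit is greater than $\{8/(\pi e)\}^{2\nu+1}$. These constants are best possible. For $\nu\ge3$ we obtain an explicit lower bound and the limit as $p\to\infty$, but we do not prove that the limit is a bound for every $p$.

Section 2 gives the notation and section 3 the exact minimax theorem. Efficiency over the Hölder class is treated in section 4 for the regression function and in section 5 for derivatives. Section 6 compares the fit with nonlinear estimators. Proofs are in the appendix.

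We use the theory of linear functionals of Ibragimov & Khasminskii (1985) and Donoho (1994). See Young (2026) for recent constants when the smoothness is at most two. Our exact result combines the recursive residuals of Brown, Durbin & Evans (1975) with a clipping argument like that of Sacks & Ylvisaker. Our Hölder bound uses a band-limited function obtained by spectral factorization. The idea comes from Wiener filtering and the logarithmic integrals of Bode (1945) and Yovits & Jackson (1955). The proof that the bound is sharp uses an inequality of Kalyabin (2004).

## 2 Local Polynomial Smoothers

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a random sample with regression function $m$, conditional variance $0<\sigma^2(x)<\infty$ and design density $f_X$ on $[0,\infty)$. We estimate $m^{(\nu)}(0)$, where $0\le\nu\le p<n$. Risk means mean squared error conditional on the design. The asymptotic statements need one condition:

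(A1) $f_X$ and $\sigma$ are right continuous at zero, $f_X(0)>0$, and $f_X/\sigma^2$ is bounded.

Order the design points as $0<x_1<\dots<x_n$, relabel the responses accordingly, and put $w_i=1/\sigma^2(x_i)$. Fix $C>0$ and write

$$d=p+1,\quad k=2\nu+1,\quad M=2p+3,\quad s=\frac kM,\quad r=1-s,\quad a_n=C^{2s}\left(\frac{\sigma^2(0)}{nf_X(0)}\right)^{r}.$$

Let $\mathcal P$ be the polynomials of degree at most $p$. For $h>x_d$, the triangular fit is $\widehat m_{\nu,h}=P^{(\nu)}(0)$, where $P\in\mathcal P$ minimizes

$$\sum_{i=1}^n w_i\,(1-x_i/h)_+\,\{Y_i-P(x_i)\}^2. \tag{1}$$

Put $m_0(x)=Cx^d/d!$. The Taylor class $C_{p+1}$ consists of the functions $m$ with $|m-P_0m|\le m_0$ on $[0,\infty)$ for some $P_0m\in\mathcal P$. This polynomial is unique, and it defines the derivatives of $m$ at zero. The Hölder class $\mathcal H_{p+1}\subset C_{p+1}$ consists of the functions whose $p$th derivative is Lipschitz with constant $C$.

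Let $R_L(\mathcal F)$ be the minimax risk over a class $\mathcal F$ among linear smoothers $\sum W_iY_i$. For convex $\mathcal F=-\mathcal F$,

$$R_L(\mathcal F)=\sup_{m\in\mathcal F}\frac{m^{(\nu)}(0)^2}{1+\sum_i w_i\,m(x_i)^2}; \tag{2}$$

see Ibragimov & Khasminskii (1985) and Donoho (1994).

We take the following calculation from Cheng, Fan & Marron (1993). The equivalent kernel $K$ of the triangular fit is a polynomial of degree $d$ on $[0,1]$. It satisfies $K(1)=0$ and $\int_0^1t^jK=\nu!\,\delta_{j\nu}$ for $j\le p$. With $\beta=\int_0^1t^dK$, the risk at $m_0$ is asymptotically

$$\left(\frac{C\beta}{d!}\right)^2h^{2(d-\nu)}+\frac{\sigma^2(0)\int_0^1K^2}{nf_X(0)h^{k}}. \tag{3}$$

The minimum of (3) over $h$ is $\theta_{\nu,p}\,a_n$, where

$$\theta_{\nu,p}=\frac Mk\left(\frac{(d+\nu+1)!}{(d-\nu)!\,\nu!}\right)^2\left(\frac{d-\nu}{M(d+\nu+1)}\right)^{r}\left(\frac{d!}{M!}\right)^{2s}. \tag{4}$$

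This is their formula (18) with the factor $a_n$ removed.

Expression (3) is not the maximum risk over $C_{p+1}$. That maximum has $\int t^d|K|$ in place of $|\beta|$, and $K$ changes sign when $p\ge1$. For $p=1$ and $\nu=0$ the two quantities are $3/16$ and $1/10$.

## 3 Exact Minimaxity

The Taylor class bounds the error made when $m(x)$ is predicted by the Taylor polynomial at zero. We instead bound the error made when it is predicted from the design points to its left.

For $d\le j\le n$, let $P_jm\in\mathcal P$ be the least squares fit to $m$ at $x_1,\dots,x_j$, with weights $w_i$. For $0\le j<d$, let $P_jm\in\mathcal P$ interpolate $m$ at $x_1,\dots,x_j$ and match its derivatives of order less than $d-j$ at zero. The recursive residuals are

$$\Delta_jm=m(x_j)-(P_{j-1}m)(x_j),\qquad j=1,\dots,n.$$

**Definition 1** *The residual class is*

$$\mathcal R_{p+1}=\{m\in C_{p+1}:\ |\Delta_jm|\le\Delta_jm_0\ \text{ for } j=1,\dots,n\}.$$

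Thus a function in the class is predicted at least as accurately as the monomial $m_0$. The class depends on the design and the variances, but not on $\nu$ or on a bandwidth.

**Theorem 1** *For every $0\le\nu\le p<n$, every design $0<x_1<\dots<x_n$ and all positive variances, the following hold.*

*(i) $\mathcal H_{p+1}\subset\mathcal R_{p+1}\subset C_{p+1}$.*

*(ii) For every $h>x_d$, the absolute bias and the risk of $\widehat m_{\nu,h}$ are maximized over $\mathcal R_{p+1}$ at $m_0$.*

*(iii) There is a bandwidth $h^*$ for which the maximum risk of $\widehat m_{\nu,h^*}$ over $\mathcal R_{p+1}$ equals $R_L(\mathcal R_{p+1})$.*

**Theorem 2** *Under (A1), for all $0\le\nu\le p$,*

$$R_L(\mathcal R_{p+1})=\theta_{\nu,p}\,a_n(1+o_p(1)).$$

*This risk is attained by the triangular fit whose bandwidth minimizes (3).*

**Remark 3.1.** The lower bound of Cheng, Fan & Marron therefore holds over a subclass of theirs. Over this subclass their upper bound holds as well. By (ii) and (iii), the bandwidth $h^*$ can be found by minimizing the exact risk at $m_0$.

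**Remark 3.2.** The proofs of (i) and (ii) allow arbitrary positive $w_i$. So the ordinary fit, with the $w_i$ omitted from (1), also has its maximum risk over $\mathcal H_{p+1}$ at $m_0$. Under (A1) this risk is again given by (3). All results below apply to both versions of the fit.

## 4 Relative Efficiency

Since $m_0\in\mathcal H_{p+1}$, the maximum risk of the fit in Theorem 2 over the Hölder class is also $\theta_{\nu,p}a_n(1+o_p(1))$. To describe the best linear smoother for this class, let $\|\cdot\|$ be the norm of $L_2(0,\infty)$ and define

$$\kappa_{\nu,p}=\sup_g\frac{g^{(\nu)}(0)^2}{\|g\|^2+\|g^{(d)}\|_\infty^2}. \tag{5}$$

The supremum is over nonzero $g\in L_2(0,\infty)$ with Lipschitz $p$th derivative. The next lemma is a standard renormalization; we include a proof for our setting.

**Lemma 1** *Under (A1), $R_L(\mathcal H_{p+1})=\kappa_{\nu,p}\,a_n(1+o_p(1))$.*

The limiting ratio of risks is thus $\rho_{\nu,p}=\kappa_{\nu,p}/\theta_{\nu,p}\le1$. For $\nu=0$ we follow Cheng, Fan & Marron and express efficiency as a ratio of sample sizes,

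$$\mathrm{Eff}_p=\rho_{0,p}^{(2p+3)/(2p+2)}.$$

**Theorem 3** *For every $p\ge0$,*

$$\mathrm{Eff}_p\ \ge\ e_p\equiv\frac{2}{\pi(p+2)}\left(\frac{(2p+3)!}{(p+2)!}\right)^{1/(p+1)}>\ \frac8{\pi e}.$$

*Moreover $\mathrm{Eff}_p\to8/(\pi e)$ as $p\to\infty$, so that $\inf_p\mathrm{Eff}_p=8/(\pi e)$.*

**Remark 4.1.** The local quadratic fit is at least 94.6% efficient, and the local cubic fit at least 94.4%. Whatever the degree, 6.8% more observations asymptotically make up for the loss relative to the best linear smoother. For $p\le1$ the exact efficiencies are known, and they exceed $e_p$.

## 5 Minimax Efficiency of Derivative Estimators

The first derivative is the target in regression kink designs, and the second is needed in plug-in bandwidth selection. To state the bound, put $\tau=2d/\pi$ and define $F_j$ and $V_\nu$ by

$$\exp\left(\tau\sum_{l\ge0}\frac{(-1)^l}{(2l+1)^2}\,z^{-2l-1}\right)=\sum_{j\ge0}F_jz^{-j},\qquad V_\nu=\sum_{j=0}^{\nu}(-1)^{\nu-j}F_jF_{k-j}. \tag{6}$$

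In particular,

$$V_0=\tau,\qquad V_1=\frac{\tau^3}3+\frac\tau9,\qquad V_2=\frac{\tau^5}{20}+\frac\tau{25}.$$

**Theorem 4** *(i) For all $0\le\nu\le p$, $\ \kappa_{\nu,p}\ge V_\nu\,(M/\tau)^s$.*

*(ii) For $\nu=0,1,2$ and every $p\ge\nu$, $\ \rho_{\nu,p}>\{8/(\pi e)\}^{2\nu+1}$.*

*(iii) For every fixed $\nu$, $\ \rho_{\nu,p}\to\{8/(\pi e)\}^{2\nu+1}$ as $p\to\infty$. Hence the constants in (ii) are best possible.*

The resulting lower bounds for $\rho_{\nu,p}$, rounded down, are as follows.

| | $p=0$ | $p=1$ | $p=2$ | $p=3$ | every $p\ge\nu$ |
|---|---|---|---|---|---|
| $\nu=0$ | 0.969 | 0.959 | 0.953 | 0.950 | 0.936 |
| $\nu=1$ | | 0.885 | 0.867 | 0.856 | 0.822 |
| $\nu=2$ | | | 0.821 | 0.785 | 0.721 |

## 6 Nonlinear Estimators

Known bounds for a bounded normal mean carry these results over to arbitrary estimators. Let $R(\mathcal F)$ be the minimax risk without the restriction to linear smoothers.

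**Corollary 1** *Suppose that (A1) holds and that the errors are Gaussian given the design. Then*

$$\max\left(\tfrac45,\ \pi^{-2s}\right)\rho_{\nu,p}+o_p(1)\ \le\ \frac{R(\mathcal H_{p+1})}{\theta_{\nu,p}\,a_n}\ \le\ \rho_{\nu,p}+o_p(1).$$

*For $\nu=0$ the constant on the left exceeds $3/4$ for every $p$. For fixed $\nu$, both constants tend to $\{8/(\pi e)\}^{2\nu+1}$ as $p\to\infty$.*

## APPENDIX

### I. Proof of Theorem 1.

It is equivalent to estimate $T(m)=(-1)^{p-\nu}m^{(\nu)}(0)$, and we change the sign of the fit accordingly. If $P$ has degree $p$, positive leading coefficient and only nonnegative zeros, then $T(P)\ge0$. The inequality is strict when all the zeros are positive. Write

$$\langle u,v\rangle_j=\sum_{i\le j}w_iu(x_i)v(x_i),\qquad \alpha_j=\Delta_jm_0.$$

*Step 1: the inclusion.* Let $S$ consist of $d$ nodes in $[0,x_j)$, where the node zero may be repeated. The error at $x_j$ of interpolation on $S$ is

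$$m[S,x_j]\prod_{x\in S}(x_j-x).$$

For $m\in\mathcal H_{p+1}$ the divided difference $m[S,x_j]$ is at most $C/d!$ in absolute value. For $m_0$ it equals $C/d!$.

If $j\le d$, then $P_{j-1}m$ is such an interpolant. If $j>d$, it is a convex combination of the interpolants on the $d$-point subsets of $\{x_1,\dots,x_{j-1}\}$, with coefficients not depending on $m$. This is Jacobi's formula: by Cramer's rule and the Cauchy–Binet identity, the coefficient of a subset is proportional to the product of its weights times its squared Vandermonde determinant. Hence $\alpha_j>0$ and $|\Delta_jm|\le\alpha_j$, which proves (i).

*Step 2: updating the fit.* We have

$$P_jm-P_{j-1}m=(\Delta_jm)\,G_j, \tag{7}$$

with $G_j\in\mathcal P$ as follows. For $j\le d$, it is a positive multiple of $x^{d-j}\prod_{i<j}(x-x_i)$. For $j>d$, the normal equations show that it is determined by $\langle G_j,P\rangle_j=w_jP(x_j)$ for all $P\in\mathcal P$.

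In the second case $G_j(x_j)>0$, and $G_j$ is orthogonal to all polynomials of degree less than $p$ under the weights $w_i(x_j-x_i)$, $i<j$. So in both cases $G_j$ has degree $p$, positive leading coefficient and all its zeros in $[0,x_j)$. Thus $\gamma_j\equiv T(G_j)\ge0$, and $\gamma_d>0$.

By (7),

$$m(x_j)-(P_0m)(x_j)=\Delta_jm+\sum_{i<j}G_i(x_j)\,\Delta_im. \tag{8}$$

All coefficients on the right are positive. The bounds $|\Delta_im|\le\alpha_i$ for $i\le j$ therefore imply the Taylor bound $|m-P_0m|\le m_0$ at $x_j$.

*Step 3: a monotone function.* For $j\ge d$, let $q_j=m_0-P_jm_0$, and let $U_j\in\mathcal P$ satisfy $\langle U_j,P\rangle_j=T(P)$ for all $P\in\mathcal P$. The polynomial $q_j$ has degree $d$ and is orthogonal to $\mathcal P$. It has simple zeros $z_1,\dots,z_d$ in $[x_1,x_j]$. These are $x_1,\dots,x_d$ when $j=d$, and they are less than $x_j$ when $j>d$.

Let $c_l>0$ be the Gauss quadrature weights at these zeros. Applying the quadrature formula to $U_j(x)\,q_j(x)/(x-z_l)$ gives

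$$c_l\,U_j(z_l)\,q_j'(z_l)=T\left(\frac{q_j}{x-z_l}\right)>0.$$

So all residues of $U_j/q_j$ are positive. By partial fractions, $U_j/q_j$ is positive and strictly decreasing to the right of the zeros. With $x_{n+1}=\infty$, define

$$\Lambda(h)=\frac{q_j(h)}{U_j(h)}\quad\text{for } x_j<h\le x_{j+1},\ j\ge d,\qquad \Lambda(h)=0\quad\text{for } h\le x_d.$$

For $j>d$, the defining equations give

$$q_j=q_{j-1}-q_{j-1}(x_j)G_j,\qquad U_j=U_{j-1}-U_{j-1}(x_j)G_j.$$

The values at $x_j$ are both multiplied by $1-G_j(x_j)$, which is nonzero because $q_j(x_j)>0$. Hence $\Lambda$ is continuous at $x_j$. It follows that $\Lambda$ increases continuously from $0$ to $\infty$ on $[x_d,\infty)$.

*Step 4: the bias.* Let $x_J<h\le x_{J+1}$ with $J\ge d$, and put $f_h=U_J-q_J/\Lambda(h)$. This polynomial vanishes at $h$, so it is $h-x$ times a member of $\mathcal P$. Also $\langle f_h,P\rangle_J=T(P)$ on $\mathcal P$. These two properties characterize the weights of the fit (1), which are therefore

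$$W_i=w_if_h(x_i)I(i\le J).$$

For $j>d$, the function $m-P_{j-1}m$ is orthogonal to $\mathcal P$ under $\langle\cdot,\cdot\rangle_{j-1}$. Consequently

$$\langle q_j,m\rangle_j=\langle q_j,m-P_{j-1}m\rangle_j=\langle q_{j-1},m\rangle_{j-1}+w_jq_j(x_j)\Delta_jm.$$

Here $w_jq_j(x_j)=\gamma_j\Lambda(x_j)$, since $\gamma_j=\langle U_j,G_j\rangle_j=w_jU_j(x_j)$. The recursion starts from $\langle q_d,m\rangle_d=0$. From (7) we also have $\langle U_J,m\rangle_J=T(P_Jm)=T(m)+\sum_{j\le J}\gamma_j\Delta_jm$. The bias of the fit is thus

$$\sum_iW_im(x_i)-T(m)=\sum_{j=1}^n\gamma_j\left(1-\frac{\Lambda(x_j)}{\Lambda(h)}\right)_+\Delta_jm. \tag{9}$$

The coefficients are nonnegative and the variance does not depend on $m$. This proves (ii).

Let $b(h)$ be the value of (9) at $m_0$. It is positive, continuous and nondecreasing on $(x_d,\infty)$. So there is a unique $h^*$ with

$$b(h^*)\Lambda(h^*)=1. \tag{10}$$

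*Step 5: a least favorable function.* For any $h>x_d$, put

$$m_h=-\Lambda(h)f_h\,I_{[0,h)}=\{q_J-\Lambda(h)U_J\}I_{[0,h)}.$$

On $[0,h)$ it differs from $m_0$ by a member of $\mathcal P$. Hence $\Delta_jm_h=\alpha_j$ for $j\le J$, and the bias of the fit at $m_h$ is $b(h)$.

For $j>J$ we have $\langle m_h,P\rangle_{j-1}=-\Lambda(h)T(P)$ on $\mathcal P$, so $P_{j-1}m_h=-\Lambda(h)U_{j-1}$. Since $\alpha_j=q_{j-1}(x_j)$,

$$\Delta_jm_h=\Lambda(h)U_{j-1}(x_j)=\alpha_j\frac{\Lambda(h)}{\Lambda(x_j)}\in(0,\alpha_j].$$

By (8), $m_h$ satisfies the Taylor bound at all design points. Any other point $x\ge h$ can be added to the design without changing $m_h$, so the bound holds there too. On $[0,h)$ it holds with equality. Thus $m_h\in\mathcal R_{p+1}$.

The risk of a linear smoother at $m_h$ is a convex quadratic function of its weights. At the weights $W_i$, its $i$th partial derivative is

$$2b(h)m_h(x_i)+2W_i/w_i=2m_h(x_i)\{b(h)-1/\Lambda(h)\}.$$

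This vanishes when $h=h^*$. So no linear smoother has smaller risk at $m_{h^*}$ than the fit, and the fit attains its maximum risk there. This proves (iii). ∎

### II. Proof of Theorem 2.

Let $h$ minimize (3). Write $b=b(h)$ and $\Lambda=\Lambda(h)$, and let $v$ be the variance of the fit. All limits below are in probability.

By the law of large numbers, the polynomial $nf_X(0)\sigma^{-2}(0)h^{\nu+1}f_h(ht)$ converges coefficientwise to $(-1)^{p-\nu}K(t)$. Likewise $b^2$ and $v$ are asymptotic to the two terms of (3). Hence $b^2+v\sim\theta_{\nu,p}a_n$ and $b^2/v\to s/r$. Theorem 1(ii) gives the upper bound.

Write $K(t)=\sum_{j\le d}\lambda_jt^j$. The moment conditions and $K(1)=0$ give

$$\int_0^1K^2=\nu!\lambda_\nu+\lambda_d\beta,\qquad -\frac12\int_0^1K^2=\int_0^1tK'K=\nu\,\nu!\lambda_\nu+d\lambda_d\beta.$$

So $\int_0^1K^2=(r/s)|\lambda_d\beta|$. The leading coefficient of $f_h$ is $-C/(d!\Lambda)$, and therefore

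$$\frac{\Lambda v}{b}\to\frac{\int_0^1K^2}{|\lambda_d\beta|}=\frac rs.$$

It follows that $b\Lambda\to1$.

Now $\sum w_im_h(x_i)^2=\Lambda^2v$ and $T(m_h)=-(b+\Lambda v)$. Since $m_h\in\mathcal R_{p+1}$, (2) gives

$$R_L(\mathcal R_{p+1})\ge\frac{(b+\Lambda v)^2}{1+\Lambda^2v}=(b^2+v)(1+o_p(1)).\qquad∎$$

### III. Proof of Lemma 1.

Let $h_n^M=\sigma^2(0)/\{C^2nf_X(0)\}$ and write $m(x)=Ch_n^dg(x/h_n)$. Let $\mu_n$ put mass $C^2h_n^{2d}w_i$ at $x_i/h_n$. By (2),

$$\frac{R_L(\mathcal H_{p+1})}{a_n}=\sup_{\|g^{(d)}\|_\infty\le1}\frac{g^{(\nu)}(0)^2}{1+\int g^2d\mu_n}. \tag{11}$$

By (A1), $E\mu_n$ has a uniformly bounded density that tends to one locally uniformly. Integrals of bounded functions with compact support have variance $O(1/(nh_n))$. Markov's inequality controls the tails, so $\int g^2d\mu_n\to\|g\|^2$ in probability for every continuous $g\in L_2$. This gives the lower bound.

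For the upper bound, every subsequence has a further subsequence along which, almost surely, $\mu_n[0,t]\to t$ for all $t$. Fix such a realization. Let $g_n$ come within $1/n$ of the supremum in (11), and put $c_n=1+\sum_{j\le p}|g_n^{(j)}(0)|$.

By the Arzelà–Ascoli theorem we may pass to a subsequence on which $1/c_n\to\epsilon$ and $g_n/c_n\to g$, locally uniformly with $p$ derivatives. Then $\|g^{(d)}\|_\infty\le\epsilon$, and the upper limit of (11) is at most $g^{(\nu)}(0)^2/(\epsilon^2+\|g\|^2)$. If $\epsilon>0$ this is at most $\kappa_{\nu,p}$. If $\epsilon=0$, then $g$ is a nonzero polynomial, so $\|g\|=\infty$ and the limit is zero. ∎

### IV. Proof of Theorem 4(i).

Replacing $g(t)$ by $g(a^{-1/M}t)$ shows that, for every $a>0$,

$$\sup_g\frac{g^{(\nu)}(0)^2}{\|g\|^2+a\|g^{(d)}\|_\infty^2}=a^{-s}\kappa_{\nu,p}. \tag{12}$$

It therefore suffices to construct a nonzero $g$ with

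$$(-1)^\nu g^{(\nu)}(0)=V_\nu,\qquad \|g\|^2+\frac M\tau\|g^{(d)}\|_\infty^2\le V_\nu. \tag{13}$$

*The spectral factor.* For complex $z$ outside the segment $[-i,i]$, define

$$F(z)=\exp\left(\frac d\pi\int_{-1}^1\frac{\log(1/|\omega|)}{z-i\omega}\,d\omega\right).$$

Its expansion at infinity is (6), and $F(-\bar z)=1/\overline{F(z)}$.

In the right half-plane, $\log|F|$ is the Poisson integral of $d\log^+(1/|\omega|)$. The function $\log|1+1/z|$ is the Poisson integral of its own boundary values, which are at least $\log^+(1/|\omega|)$. Hence

$$1\le|F(z)|\le|1+1/z|^d,\qquad \operatorname{Re}z>0.$$

By the reflection identity, $z^d/F(z)$ is bounded on both sides of the segment.

The density $\log^+(1/|\omega|)$ is locally Lipschitz away from zero. So $F$ has limits $F_+$ and $F_-$ from the right and the left at each $i\omega\ne0$. These limits have the same argument, again by reflection, and

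$$|F_\pm(i\omega)|=\max(1,|\omega|^{-d})^{\pm1}. \tag{14}$$

*The function $g$.* Let $Q(z)=\sum_{j\le\nu}F_jz^{\nu-j}$ be the polynomial part of $z^\nu F(z)$ at infinity. Put

$$\Phi(z)=z^\nu-\frac{Q(z)}{F(z)},\qquad g(t)=\frac1{2\pi i}\oint_{|z|=2}\Phi(z)e^{zt}\,dz.$$

The function $\Phi$ is $O(1/z)$ at infinity and has real Laurent coefficients. By (14) it is not identically zero. So $g$ is a nonzero entire function, real on the real line, whose Laplace transform is $\Phi$.

Also $\Phi$ is bounded in the right half-plane, and therefore belongs to the Hardy space $H^2$ there. By the Paley–Wiener theorem, $g\in L_2(0,\infty)$ and

$$\|g\|^2=\frac1{2\pi}\int_{-\infty}^\infty|\Phi_+(i\omega)|^2d\omega.$$

The derivative $g^{(\nu)}(0)$ is the coefficient of $z^{-\nu-1}$ in $\Phi$. Since $1/F(z)=F(-z)$, this coefficient is $\sum_{j\le\nu}(-1)^jF_jF_{k-j}$. This proves the first part of (13).

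*The norm of $g$.* Write $(-z)^\nu\Phi(z)=S(z)+E(z)$, where $S$ is a polynomial and $E(z)=V_\nu/z+O(z^{-2})$. The function $E$ is bounded and analytic in the right half-plane. Cauchy's theorem on large half-discs gives

$$\int_{-\infty}^\infty\operatorname{Re}E_+(i\omega)\,d\omega=\pi V_\nu.$$

On the imaginary axis, expanding $|z^\nu-\Phi_+|^2=|Q/F_+|^2$ yields

$$|\Phi_+|^2=\left\{|Q/F_+|^2-|Q|^2\right\}+2\operatorname{Re}E_++\left\{|Q|^2-\omega^{2\nu}+2\operatorname{Re}S\right\}.$$

By (14), the first bracket equals $-|Q|^2(1-\omega^{2d})_+$. The last bracket is a polynomial in $\omega$. All the other terms tend to zero at infinity, so this polynomial vanishes identically. Integration gives

$$\|g\|^2=V_\nu-I,\qquad I=\frac1{2\pi}\int_{-1}^1|Q(i\omega)|^2(1-\omega^{2d})\,d\omega. \tag{15}$$

*The derivative of order $d$.* Since $z^d/F(z)$ is bounded near the segment, the contour in the integral for $g^{(d)}$ can be shrunk onto it. For real $t$,

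$$g^{(d)}(t)=-\frac1{2\pi}\int_{-1}^1(i\omega)^dQ(i\omega)\left(\frac1{F_+}-\frac1{F_-}\right)e^{i\omega t}\,d\omega.$$

The two boundary values have the same argument. So (14) gives $|\omega|^d\,|1/F_+-1/F_-|=1-\omega^{2d}$. By the Cauchy–Schwarz inequality,

$$\|g^{(d)}\|_\infty^2\le I\cdot\frac1{2\pi}\int_{-1}^1(1-\omega^{2d})\,d\omega=\frac{\tau I}M.$$

Together with (15), this proves (13). ∎

### V. Proof of Theorem 3 and of Theorem 4(ii), (iii).

*The case $\nu=0$.* Here $r=2d/M$ and $2s=r/d$. Formula (4) and Theorem 4(i) become

$$\theta_{0,p}=M^s\left\{d(d+1)\left(\frac{(d+1)!}{M!}\right)^{1/d}\right\}^r,\qquad \kappa_{0,p}\ge M^s\tau^r.$$

Hence $\mathrm{Eff}_p\ge e_p$. Next,

$$\log\frac{\pi e_p}2=\frac1d\sum_{j=1}^d\log\left(1+\frac j{d+1}\right).$$

By strict concavity, the $j$th term exceeds the mean of $\log(1+x)$ over the interval of length $1/(d+1)$ centered at $j/(d+1)$. These intervals form a subinterval of $[0,1]$ centered at $1/2$. The mean of a concave function over an interval with fixed center does not increase with its length. So the right side exceeds

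$$\int_0^1\log(1+x)\,dx=\log(4/e).$$

It also converges to this integral. Thus $e_p>e_\infty\equiv8/(\pi e)$ and $e_p\to e_\infty$. As $\rho_{0,p}\ge\mathrm{Eff}_p$, this also proves (ii) for $\nu=0$.

*Reduction for general $\nu$.* Formula (4) can be rewritten as

$$\nu!^2k\,\theta_{\nu,p}=\left\{M\left(\frac{d!}{M!}\right)^2\frac{d+\nu+1}{d-\nu}\right\}^s\prod_{j=-\nu}^\nu(d-j)(d+1+j).$$

Put $y=d(d+1)$ and $v_\nu=\nu!^2kV_\nu/\tau^k$. Dividing the last display by $\theta_{0,p}^k$ gives

$$\Gamma_\nu\equiv\frac{\nu!^2k\,\theta_{\nu,p}}{\theta_{0,p}^k}=\left(\frac{d(d+\nu+1)}{(d+1)(d-\nu)}\right)^s\prod_{j=-\nu}^\nu\left(1-\frac{j(j+1)}y\right). \tag{16}$$

Theorem 4(i) now reads

$$\rho_{\nu,p}\ \ge\ \frac{V_\nu(M/\tau)^s}{\theta_{\nu,p}}=e_p^{\,k-s}\,\frac{v_\nu}{\Gamma_\nu}. \tag{17}$$

Since $e_p>e_\infty$ and $\log(1/e_\infty)>0.065$, assertion (ii) will follow from

$$\log\Gamma_\nu-\log v_\nu\le0.065\,k/M. \tag{18}$$

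We use $\log(a/b)\le(a-b)/\sqrt{ab}$ for $a\ge b>0$. It bounds the logarithm of the first factor in (16) by

$$\frac{k\nu}y\left(1-\frac{\nu(\nu+1)}y\right)^{-1/2}.$$

*The case $\nu=1$.* The product in (16) is $1-2/y$, and $v_1=1+\pi^2/(12d^2)$. For $d=2$,

$$\Gamma_1=\tfrac23\left(\tfrac83\right)^{3/5}<1.201<v_1.$$

For $d\ge3$ we have $y\ge12$, so $(1-2/y)^{-1/2}\le1+1.2/y$ by convexity. Using $\log(1-x)\le-x-x^2/2$ and $\log(1+x)\ge x-x^2/2$, we obtain

$$\log\Gamma_1\le\frac1y+\frac{1.6}{y^2}\le\frac1{d^2},\qquad \log v_1\ge\frac{0.822}{d^2}-\frac{0.34}{d^4}\ge\frac{0.784}{d^2}.$$

Finally $0.216/d^2\le0.195/(2d+1)$ for $d\ge3$. This proves (18).

*The case $\nu=2$.* The product in (16) is $(1-2/y)^2(1-6/y)$, and $v_2>1$. For $d=3$ and $d=4$ respectively,

$$\Gamma_2=\tfrac{25}{72}\left(\tfrac92\right)^{5/7}<1.017,\qquad \Gamma_2=0.567\,(2.8)^{5/9}<1.005.$$

In both cases $0.325/M>0.036$, so (18) holds. For $d\ge5$ we have $y\ge30$ and $(1-6/y)^{-1/2}\le1+3.6/y$. Then

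$$\log\Gamma_2\le-\frac{10}y-\frac{22}{y^2}+\frac{10}y+\frac{36}{y^2}=\frac{14}{y^2}<\frac{0.325}M.$$

This completes the proof of (ii).

*The limit.* Fix $\nu$ and let $p\to\infty$. Each $F_j$ is a polynomial in $\tau$ with leading term $\tau^j/j!$. Also

$$\sum_{j=0}^\nu\frac{(-1)^{\nu-j}}{j!\,(k-j)!}=\frac1{k!}\binom{2\nu}\nu=\frac1{\nu!^2k}.$$

So $v_\nu\to1$. Clearly $\Gamma_\nu\to1$ and $(M/\tau)^s\to1$, and the right side of (17) tends to $e_\infty^k$. It remains to show that

$$\kappa_{\nu,p}\le\frac{\tau^k}{\nu!^2k}(1+o(1)). \tag{19}$$

Kalyabin (2004) proves that every $g$ in the Sobolev space $W_2^d(0,\infty)$ satisfies

$$g^{(\nu)}(0)^2\le A^2\left(\|g\|^2+\|g^{(d)}\|^2\right),\qquad A^2=\frac{\prod_{j=1}^\nu\cot^2\{\pi j/(2d)\}}{\sin\{\pi k/(2d)\}}.$$

By the Riesz representation theorem there is a function $u$ with $\|u\|^2+\|u^{(d)}\|^2\le A^2$ such that, on this space,

$$g^{(\nu)}(0)=\int_0^\infty\left(ug+u^{(d)}g^{(d)}\right). \tag{20}$$

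Test functions supported inside $(0,\infty)$ show that $u+(-1)^du^{(2d)}=0$. So $u$ and $u^{(d)}$ lie in the span of the functions $e^{\zeta_lt}$, where $\zeta_1,\dots,\zeta_d$ are the roots of $\zeta^{2d}=(-1)^{d+1}$ in the left half-plane. These roots satisfy $\operatorname{Re}\zeta_l\le-\sin\{\pi/(2d)\}\le-1/d$. Because $u$ decays exponentially, multiplication by smooth cutoffs extends (20) to every $g$ with Lipschitz $p$th derivative.

The span has the Takenaka–Malmquist orthonormal basis $\varphi_1,\dots,\varphi_d$, with Laplace transforms

$$\frac{\sqrt{-2\operatorname{Re}\zeta_l}}{z-\zeta_l}\prod_{j<l}\frac{z+\bar\zeta_j}{z-\zeta_j}.$$

Their logarithmic derivatives have modulus at most $2d^2$ on the imaginary axis. By Plancherel's theorem $\|t\varphi_l\|\le2d^2$. Hence $\int|\varphi_l|\le\|(1+t)\varphi_l\|\le3d^2$, and expansion in this basis gives

$$\int_0^\infty|u^{(d)}|\le3d^{5/2}\|u^{(d)}\|.$$

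From (20) and the Cauchy–Schwarz inequality,

$$g^{(\nu)}(0)^2\le A^2\left(\|g\|^2+9d^5\|g^{(d)}\|_\infty^2\right).$$

By (12), $\kappa_{\nu,p}\le A^2(9d^5)^s$. Since $A^2\sim\tau^k/(\nu!^2k)$ and $(9d^5)^s\to1$, this proves (19) and hence (iii). The case $\nu=0$ gives the limit in Theorem 3. ∎

### VI. Proof of Corollary 1.

The upper bound follows from Lemma 1. For the lower bound, take $m\in\mathcal H_{p+1}$ and put $N=\sum w_im(x_i)^2$. The subproblem $\{tm:|t|\le1\}$ is that of a bounded normal mean.

Its minimax risk is at least $4/5$ of its linear minimax risk $m^{(\nu)}(0)^2/(1+N)$; see Donoho, Liu & MacGibbon (1990). With (2) and Lemma 1, this gives the factor $4/5$.

The van Trees inequality with prior density $\cos^2(\pi t/2)$ gives the second bound $m^{(\nu)}(0)^2/(\pi^2+N)$; see Gill & Levit (1995). Rescaling as in part III and applying (12) with $a=\pi^2$ gives the factor $\pi^{-2s}$.

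Now let $\nu=0$. For $p\le3$ we have $\frac45e_p>\frac45(0.944)>\frac34$. For $p\ge4$ we have $\pi^{-2s}e_p>\pi^{-2/11}e_\infty>0.76$. The last assertion follows from Theorem 4(iii), since $s\to0$. ∎

## References

[1] Armstrong, T. B. and Kolesár, M. (2020) Simple and honest confidence intervals in nonparametric regression. *Quantitative Economics*, 11, 1-39.

[2] Bode, H. W. (1945) *Network Analysis and Feedback Amplifier Design*. New York: Van Nostrand.

[3] Brown, R. L., Durbin, J. and Evans, J. M. (1975) Techniques for testing the constancy of regression relationships over time. *J. R. Statist. Soc. B*, 37, 149-192.

[4] Cheng, M.-Y., Fan, J. and Marron, J. S. (1993) Minimax efficiency of local polynomial fit estimators at boundaries. Institute of Statistics, University of North Carolina, Mimeo Series #2098.

[5] Cheng, M.-Y., Fan, J. and Marron, J. S. (1997) On automatic boundary corrections. *Ann. Statist.*, 25, 1691-1708.

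[6] Donoho, D. L. (1994) Statistical estimation and optimal recovery. *Ann. Statist.*, 22, 238-270.

[7] Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990) Minimax risk over hyperrectangles, and implications. *Ann. Statist.*, 18, 1416-1437.

[8] Fan, J. and Gijbels, I. (1992) Variable bandwidth and local linear regression smoothers. *Ann. Statist.*, 20, 2008-2036.

[9] Gao, W. Y. (2018) Minimax linear estimation at a boundary point. *J. Multivariate Anal.*, 165, 262-269.

[10] Gill, R. D. and Levit, B. Y. (1995) Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli*, 1, 59-79.

[11] Ibragimov, I. A. and Khasminskii, R. Z. (1985) On nonparametric estimation of the value of a linear functional in Gaussian white noise. *Theory Probab. Appl.*, 29, 18-32.

[12] Kalyabin, G. A. (2004) Sharp constants in inequalities for intermediate derivatives (the Gabushin case). *Funktsional. Anal. i Prilozhen.*, 38, No. 3, 29-38.

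[13] Sacks, J. and Ylvisaker, D. (1978) Linear estimation for approximately linear models. *Ann. Statist.*, 6, 1122-1137.

[14] Sidorenko, A. and Riedel, K. S. (2018) Optimal boundary kernels and weightings for local polynomial regression. arXiv:1803.06044.

[15] Young, E. H. (2026) The augmented van Trees inequality. arXiv:2603.04686.

[16] Yovits, M. C. and Jackson, J. L. (1955) Linear filter optimization with game theory considerations. *IRE National Convention Record*, Part 4, 193-199.

[17] Zhao, L. H. (1997) Minimax linear estimation in a white noise problem. *Ann. Statist.*, 25, 745-755.
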